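# A Short Convergence Proof for Multi-path Utility Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lin and Shroff solve the multi-path utility maximization problem by a distributed algorithm that makes $K$ dual updates between consecutive primal updates. Their main theorem is that, without measurement noise, the algorithm converges for each $1\le K\le\infty$ if the dual step-sizes are small enough. We give a short proof, assuming only that the utilities are concave and upper semicontinuous and that a stationary point exists. All finite $K$ are handled together by one projected-gradient inequality. The resulting step-size bound does not depend on $K$ and is twice the original bound for $K=1$, which confirms a conjecture of Lin and Shroff. For $K=\infty$ we recover the original bound, with convergence of both the primal and the dual variables.**

## I. Introduction

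The subject of this paper is the problem

$$\max_{x\ge 0}\ \sum_{i=1}^{I} f_i\Big(\sum_{j=1}^{J(i)}x_{ij}\Big)\quad\text{subject to}\quad Ex\le R,\qquad m_i\le\sum_{j=1}^{J(i)}x_{ij}\le M_i\ \text{ for all } i. \tag{1}$$

Here $x_{ij}$ is the rate of user $i$ on its $j$-th path, and $f_i$ is a concave utility. The matrix $E=[E^l_{ij}]\ge0$ describes the routes, and $R^l$ is the capacity of link $l$.

A user with several paths makes the objective flat in some directions, so plain dual methods can oscillate. Lin and Shroff [1] add a proximal term, and they move its center after only $K$ dual updates. Their main theorem [1, Proposition 4] gives step-size conditions under which this scheme converges. The printed proof treats $K=1$, and other values of $K$ are referred to a technical report. That proof rests on an estimate for supergradients taken at one point and tested at another [1, Lemma 3], which needs a long analysis of the Karush-Kuhn-Tucker multipliers of the individual paths.

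We work with values of the dual function instead. Under the assumptions in Section III-A, we obtain the following.

1) For finite $K$, the theorem follows from one elementary inequality, used twice. The first use shows that the dual function decreases along the inner loop. The second yields a Lyapunov function. No estimate like [1, Lemma 3] is needed.

2) The step-size bound for $1<K<\infty$ in [1] decays like $1/K^2$, and it is conjectured there that the bound for $K=1$ suffices for all $K$. We show that even twice that bound suffices for every finite $K$.

3) For $K=\infty$, the same inequality gives convergence of the inner loop and of the rates, once the proximal subproblems are known to have multipliers. We verify that they do, and we show that the dual variables converge even if the optimal multiplier is not unique.

Section II discusses earlier work, Section III states the algorithm, and Section IV proves convergence. The two facts about multipliers, which are needed only for $K=\infty$, are proved in the Appendix.

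## II. Related Work

Sun et al. [2] and Zhang et al. [3] adapt the scheme of [1] to wireless power allocation, with convergence proofs for their own models.

Closer to this paper is the literature on primal-dual splitting. When $K=1$ and all primal step-sizes equal one, the algorithm of [1] is, after rescaling, a case of the primal-dual fixed-point method of Chen, Huang and Zhang [4]. Their Theorem 3.1 gives convergence under the condition that we write as $\theta<1$. In that case the improved constant is therefore already known.

The closest work is that of Chen and Loris [5]. They allow any finite number $K$ of warm-started dual updates, again with $\theta<1$, and their Lyapunov function weights the dual error by $1/K$, as ours does. However, their primal update uses the *average* of the inner primal iterates, and their proof applies convexity to that average. The algorithm of [1] uses the *last* inner iterate, so it is not covered. The point of the present proof is that the decrease of the dual function makes averaging unnecessary.

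The tools we use are standard. Lemma 1 is a form of the basic proximal-gradient inequality. Summing it and using monotonicity of the objective is how the $O(1/k)$ rate of that method is derived in [6]. Bounding a primal distance by a dual gap is familiar from dual gradient methods [7]. The Appendix borrows conformal decomposition into elementary vectors [8], the exchange argument of discrete convex analysis [9], and the finite-length argument for sequences that are Fejér monotone with respect to a set with interior [10, Ch. 5].

## III. The Distributed Algorithm

Let $x_i=[x_{ij}]_j$ and $s_i(x)=\sum_j x_{ij}$. Set $f_i=-\infty$ outside $[m_i,M_i]$. Define $f(x)=\sum_i f_i(s_i(x))$ for $x\ge0$, and $f(x)=-\infty$ otherwise. Given constants $c_i>0$, the Lagrangian with proximal center $y$ is

$$L(x,q,y)=f(x)-q^T(Ex-R)-\sum_i\frac{c_i}{2}\|x_i-y_i\|^2 ,$$

where $\|\cdot\|$ is the Euclidean norm. Let $X(q,y)$ be its maximizer over $x$, and let $D(q,y)$ be the maximum value. With step-sizes $\alpha^l>0$ and $A=\mathrm{diag}(\alpha^l)$, one dual update is

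$$T(q,y)=\big[q+A(EX(q,y)-R)\big]^+ .$$

**Algorithm $\mathcal A$** [1]: Fix $1\le K\le\infty$ and $0<\beta_i\le1$. Start from any $y(0)$ and any $q(0)\ge0$. Iteration $t$ has two steps.

A1) Put $q(t,0)=q(t)$ and $q(t,k+1)=T(q(t,k),y(t))$ for $0\le k<K$. Let $q(t+1)=q(t,K)$, which means $\lim_k q(t,k)$ if $K=\infty$.

A2) Put $z(t)=X(q(t+1),y(t))$ and $y_i(t+1)=y_i(t)+\beta_i(z_i(t)-y_i(t))$.

The equation $T(q,y)=q$ says that $q\ge0$ and that $x=X(q,y)$ satisfies $Ex\le R$ and $q^T(Ex-R)=0$. Thus a *stationary point*, as defined in [1], is a pair $(y^*,q^*)$ with

$$X(q^*,y^*)=y^*,\qquad T(q^*,y^*)=q^* .$$

### A. Assumptions

Throughout, each $f_i$ is concave and upper semicontinuous, and a stationary point exists. Both assumptions are tacit in [1]. The first ensures that the maxima above are attained, and the second is necessary for the theorem to hold.

### B. Normalization

Replace $x_{ij},y_{ij}$ by $\sqrt{c_i}\,x_{ij},\sqrt{c_i}\,y_{ij}$, and replace $q^l$ by $q^l/\sqrt{\alpha^l}$. The problem and the algorithm keep their form, with $E^l_{ij}$ replaced by $\sqrt{\alpha^l/c_i}\,E^l_{ij}$, with $R^l$ replaced by $\sqrt{\alpha^l}R^l$, and with all $c_i$ and $\alpha^l$ equal to one.

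Let $\theta$ be the squared spectral norm of the rescaled matrix. As in [1], let $\mathcal S$ and $\mathcal L$ be the largest row sum and the largest column sum of the original $E$. The standard bound $\|E\|_2^2\le\|E\|_\infty\|E\|_1$ gives

$$\theta\le \mathcal S\mathcal L\,\frac{\max_l\alpha^l}{\min_i c_i}. \tag{2}$$

All proofs use the rescaled variables. Then $X(q,y)$ is the proximity map of $-f$ evaluated at $y-E^Tq$. Proximity maps are nonexpansive [10, Ch. 12], so $X$ and $T$ are continuous. Strong concavity of $L$ in $x$, and the optimality condition for $X$, give

$$L(u,q,y)\le D(q,y)-\tfrac12\|u-X(q,y)\|^2\quad\text{for all }u, \tag{3}$$

$$E^Tq+X(q,y)-y\in\partial f(X(q,y)), \tag{4}$$

where $\partial f$ is the set of supergradients.

## IV. Convergence of the Algorithm

Let $(y^*,q^*)$ be any stationary point, and let $f^*=f(y^*)$. By (4), $E^Tq^*\in\partial f(y^*)$. Together with complementary slackness, this gives

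$$f(x)-q^{*T}(Ex-R)\ \le\ f^*\ \le\ f(y^*)-q^T(Ey^*-R) \tag{5}$$

for all $x$ and all $q\ge0$. In particular, $y^*$ solves (1). The left half of (5), and the right half combined with (3) at $u=y^*$, give respectively

$$2L(x,q^*,y)\le 2f^*-\|x-y\|^2, \tag{6}$$

$$2D(q,y)\ge 2f^*+\|X(q,y)-y^*\|^2-\|y-y^*\|^2\qquad(q\ge0). \tag{7}$$

The following lemma describes a single dual update.

*Lemma 1:* Let $x=X(q,y)$, $q^+=T(q,y)$ and $\Delta=q^+-q$. For every $p\ge0$,

$$2\big[D(q^+,y)-L(x,p,y)\big]\le\|q-p\|^2-\|q^+-p\|^2-(1-\theta)\|\Delta\|^2. \tag{8}$$

*Proof:* For any $u$, inequality (3) gives

$$\begin{aligned}L(u,q^+,y)&=L(u,q,y)-\Delta^T(Eu-R)\\&\le L(x,q^+,y)-\Delta^TE(u-x)-\tfrac12\|u-x\|^2\\&\le L(x,q^+,y)+\tfrac12\|E^T\Delta\|^2 .\end{aligned}$$

Hence $2D(q^+,y)\le2L(x,q^+,y)+\theta\|\Delta\|^2$. Since $q^+$ is the projection of $q+Ex-R$ onto the nonnegative orthant,

$$\begin{aligned}2\big[L(x,q^+,y)-L(x,p,y)\big]&=2(p-q^+)^T(Ex-R)\le2(p-q^+)^T\Delta\\&=\|q-p\|^2-\|q^+-p\|^2-\|\Delta\|^2 .\end{aligned}$$

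Adding the two estimates gives (8). ■

*Remark:* For $q\ge0$, the choice $p=q$ in (8) shows that

$$2D(q^+,y)\le2D(q,y)-(2-\theta)\|\Delta\|^2. \tag{9}$$

If $q^+=q$, the right side of (8) vanishes. Hence

$$T(q,y)=q\ \Longrightarrow\ D(q,y)\le L(X(q,y),p,y)\le D(p,y)\ \text{ for all }p\ge0. \tag{10}$$

The next lemma is used only for $K=\infty$. Its proof is in the Appendix.

*Lemma 2:*

1) For every $y$, the map $T(\cdot,y)$ has a fixed point.
2) Let $K=\infty$ and $\theta<2$. Suppose that every inner loop converges, and that $y(t)\to y^*$ and $z(t)\to y^*$ for some stationary point $(y^*,q^*)$. Then $q(t)$ converges.

We now state the main result.

*Proposition 3:* Make the assumptions of Section III-A, and let $0<\beta_i\le1$. Suppose that either $1\le K<\infty$ and $\theta<1$, or $K=\infty$ and $\theta<2$. Then $(y(t),q(t))$ converges to a stationary point $(y^*,q^*)$, and $y^*$ solves (1). By (2), it is enough that the original parameters satisfy

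$$\max_l\alpha^l<\begin{cases}\dfrac{1}{\mathcal{SL}}\min_i c_i&\text{if }1\le K<\infty,\\[2ex]\dfrac{2}{\mathcal{SL}}\min_i c_i&\text{if }K=\infty.\end{cases}$$

In [1, Proposition 4], the coefficient of $\min_i c_i/(\mathcal{SL})$ is $1/2$ for $K=1$, $4/(5K(K+1))$ for $1<K<\infty$, and $2$ for $K=\infty$. Proposition 3 therefore contains that theorem in all three cases, and it proves the conjecture stated after it.

*Proof:* Let $U(y)=\sum_i\|y_i-y_i^*\|^2/\beta_i$. Step A2 and convexity of the squared norm give

$$U(y(t+1))-U(y(t))\le\|z(t)-y^*\|^2-\|y(t)-y^*\|^2. \tag{11}$$

Within iteration $t$, write $y=y(t)$, $z=z(t)$, $q_k=q(t,k)$, $x_k=X(q_k,y)$ and $\Delta_k=q_{k+1}-q_k$.

*Finite $K$.* For every $k<K$, inequalities (9) and (7) give

$$2D(q_{k+1},y)\ \ge\ 2D(q_K,y)\ \ge\ 2f^*+\|z-y^*\|^2-\|y-y^*\|^2 .$$

So every inner step, and not only the last, controls the final point $z$. Insert this bound and (6) into (8) with $p=q^*$:

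$$\|z-y^*\|^2-\|y-y^*\|^2\le\|q_k-q^*\|^2-\|q_{k+1}-q^*\|^2-\|x_k-y\|^2-(1-\theta)\|\Delta_k\|^2 .$$

Average over $k=0,\dots,K-1$ and use (11). The function $\mathcal V(t)=U(y(t))+\|q(t)-q^*\|^2/K$ then satisfies

$$\mathcal V(t+1)\le\mathcal V(t)-\frac1K\sum_{k=0}^{K-1}\Big(\|x_k-y\|^2+(1-\theta)\|\Delta_k\|^2\Big). \tag{12}$$

Thus the iterates are bounded. Since $\theta<1$, the terms with $k=0$ show that

$$X(q(t),y(t))-y(t)\to0,\qquad T(q(t),y(t))-q(t)\to0 .$$

By continuity, any limit point of $(y(t),q(t))$ is stationary. Take such a point as $(y^*,q^*)$. Then $\mathcal V(t)$ is non-increasing and tends to zero along a subsequence, so it tends to zero. This completes the proof for finite $K$.

*Infinite $K$.* We first show that each inner loop converges. By (9) and the lower bound (7), $\sum_k\|\Delta_k\|^2<\infty$. Let $p$ be any fixed point of $T(\cdot,y)$; one exists by part 1 of Lemma 2. By (10), $L(x_k,p,y)\le D(p,y)\le D(q_{k+1},y)$. So (8) gives

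$$\|q_{k+1}-p\|^2\le\|q_k-p\|^2+\|\Delta_k\|^2 ,$$

and $\|q_k-p\|$ converges. Hence $q_k$ has a limit point, which is a fixed point because $\Delta_k\to0$. Taking it as $p$ shows that $q_k$ converges to it.

Thus $q(t+1)$ is a fixed point of $T(\cdot,y(t))$. Combining (10) at $p=q^*$ with (6) and (7) gives

$$\|z(t)-y^*\|^2-\|y(t)-y^*\|^2\le-\|z(t)-y(t)\|^2 .$$

By (11), $U(y(t))$ is non-increasing and $z(t)-y(t)\to0$. Moreover $Ez(t)\le R$, and complementary slackness and (7) give

$$f(z(t))\ge D(q(t+1),y(t))\ge f^*-o(1).$$

By upper semicontinuity, a limit point $\bar y$ of $y(t)$ satisfies $E\bar y\le R$ and $f(\bar y)\ge f^*$. The left half of (5) then forces $q^{*T}(E\bar y-R)=0$ and holds with equality at $\bar y$. So $(\bar y,q^*)$ is stationary. Taking $y^*=\bar y$, we get $U(y(t))\to0$, so $y(t)$ and $z(t)$ tend to $y^*$.

By part 2 of Lemma 2, $q(t)$ converges too. Passing to the limit in $z(t)=X(q(t+1),y(t))$ and $q(t+1)=T(q(t+1),y(t))$ shows that the limiting pair is stationary. ■

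## V. Concluding Remarks

Without measurement noise, the convergence of algorithm $\mathcal A$ for every finite $K$ comes down to inequalities (6)–(8). That argument applies to any upper semicontinuous concave $f$ and any matrix $E$, provided that a stationary point exists and $\theta<1$. The multi-path form of the objective is used only in Lemma 2. We do not claim that $\theta<1$ is the best possible condition, and we have not treated noise, delays or asynchronous updates.

## Appendix: Proof of Lemma 2

### A. Existence of a Fixed Point

Let $z$ maximize $f(x)-\frac12\|x-y\|^2$ subject to $Ex\le R$. It exists because the objective is upper semicontinuous, strongly concave, and finite at the feasible point $y^*$.

We claim that no $f_i$ has a directional derivative equal to $+\infty$ at $s_i(z)$. Otherwise $s_i(z)$ is an endpoint of the domain of $f_i$, with infinite slope in the inward direction. If $s_i(y^*)\ne s_i(z)$, the objective has slope $+\infty$ at $z$ toward $y^*$, contrary to the choice of $z$. If $s_i(y^*)=s_i(z)$, then $f$ has slope $+\infty$ at $y^*$ in some coordinate direction, contrary to $E^Tq^*\in\partial f(y^*)$.

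The directional derivative $f'(z;\xi)$ equals $\sum_i f_i'(s_i(z);s_i(\xi))$ if $\xi_{ij}\ge0$ wherever $z_{ij}=0$, and it equals $-\infty$ otherwise. By the claim, it is a proper polyhedral concave function of $\xi$. The point $\xi=0$ maximizes $f'(z;\xi)-(z-y)^T\xi$ subject to $(E\xi)^l\le0$ on the links that $z$ saturates. Linear programming duality gives $p\ge0$, supported on those links, with $E^Tp+z-y\in\partial f(z)$. Thus $z=X(p,y)$ and $T(p,y)=p$. ■

### B. Convergence of the Dual Variables

Index the inner steps by $n=(t,k)$. Write $q_n=q(t,k)$, $q_n^+=q(t,k+1)$, $\Delta_n=q_n^+-q_n$ and $x_n=X(q_n,y(t))$. Limits in $n$, and the symbol $o(1)$, refer to $t\to\infty$, uniformly in $k$.

*Step 1: $x_n\to y^*$ and $\Delta_n\to0$.* Since $X$ is nonexpansive in $y$, we have $\|x_{(t,0)}-z(t-1)\|\le\|y(t)-y(t-1)\|$. So $x_{(t,0)}\to y^*$, and

$$D(q(t),y(t))\le D(q(t),y(t-1))+\tfrac12\|x_{(t,0)}-y(t-1)\|^2\le f^*+o(1),$$

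where the last inequality uses (10) at $p=q^*$ and (6). By (9), $D(q_n,y(t))\le f^*+o(1)$ as well. Now (7) gives $x_n\to y^*$ and $D(q_n,y(t))\to f^*$. Then (9) gives $\Delta_n\to0$.

*Step 2: The dual variables move in finitely many directions.* We construct finitely many pairs $(a_r,b_r)$, each a vector and a real number, and coefficients $\lambda_{r,n}\ge0$ with $\Delta_n=\sum_r\lambda_{r,n}a_r$, such that

(i) $a_r^Tq^*\ge b_r$ and $\liminf_n a_r^Tq_n\ge b_r$;

(ii) $a_r^Tq_n\le b_r+o(1)$ for those $n$ with $\lambda_{r,n}>0$.

Write $\Delta_n=E(x_n-y^*)+\rho_n$. We decompose the two terms separately.

For the first term, call the vectors $\pm e_{ij}$ and $e_{ij}-e_{ij'}$ *elementary*, where $e_{ij}$ is a coordinate vector and $j\ne j'$. Say that $d$ *conforms* to $\xi$ if every coordinate and every sum $s_i$ that is nonzero at $d$ has the same strict sign at $\xi$. Every $\xi$ is a nonnegative combination of elementary vectors that conform to it. To see this, cancel positive entries against negative entries of the same user until that user's remaining entries have one sign. Decompose each $x_n-y^*$ in this way, and say that $n$ *uses* the elementary vectors that have positive coefficients.

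Suppose that $d$ conforms to $x-x'$, and let $\pi\in\partial f(x)$ and $\pi'\in\partial f(x')$. The function $f$ is a sum of concave functions of single coordinates and of the sums $s_i$. For small $\varepsilon>0$, replacing $(x,x')$ by $(x-\varepsilon d,x'+\varepsilon d)$ either fixes the two arguments of each such function or moves them toward each other by equal amounts. Therefore

$$0\le f(x-\varepsilon d)-f(x)+f(x'+\varepsilon d)-f(x')\le\varepsilon\,d^T(\pi'-\pi). \tag{13}$$

By (4), $\pi_n=E^Tq_n+x_n-y(t)$ lies in $\partial f(x_n)$, and by Step 1, $\pi_n=E^Tq_n+o(1)$. If $n$ uses $d$, then $d$ conforms to $x_n-y^*$, and hence to $x_n-x_m$ for all sufficiently late $m$. So (13) gives

$$d^T\pi_n\le d^TE^Tq^*,\qquad d^T\pi_n\le\liminf_m d^T\pi_m .$$

For each $d$ that is ever used, the pair $a=Ed$, $b=\sup\{d^T\pi_n: n\text{ uses }d\}$ thus satisfies (i) and (ii).

For the second term, note that $\Delta_n^l=\max\{-q_n^l,(Ex_n-R)^l\}$, so

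$$\rho_n^l\ge(Ey^*-R)^l,\quad\text{with equality if }(q_n^+)^l>0 .$$

If $\rho_n^l>0$, then $(q_n^+)^l=0$, so $q_n^l=-\Delta_n^l=o(1)$. If $\rho_n^l<0$, then link $l$ is slack at $y^*$. For a slack link, $q^{*l}=0$, and Step 1 and the formula for $\Delta^l_n$ give $q_n^l\to0$. Hence the pairs $(e_l,0)$ for all links, and $(-e_l,0)$ for the slack links, represent $\rho_n$ and satisfy (i) and (ii).

*Step 3: Convergence.* The polyhedron $\Pi=\{q:a_r^Tq\ge b_r\text{ for all }r\}$ contains $q^*$. Call $r$ *tight* if $a_r^Tq=b_r$ on all of $\Pi$, and *loose* otherwise. By averaging points of $\Pi$, choose $\bar q\in\Pi$ and $\delta>0$ with $a_r^T\bar q\ge b_r+\delta$ for all loose $r$.

If $r$ is tight, then $-a_r^Tq\ge-b_r$ holds on the nonempty set $\Pi$. By the affine form of Farkas' lemma [11, Ch. 7], there are $\mu_h\ge0$ with $-a_r=\sum_h\mu_ha_h$ and $\sum_h\mu_hb_h\ge-b_r$. With (i), this gives $a_r^Tq_n\to b_r=a_r^T\bar q$. Let $P$ be the orthogonal projection onto the orthogonal complement of the tight vectors $a_r$. We have shown that

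$$(q_n-\bar q)-P(q_n-\bar q)\to0. \tag{14}$$

It remains to show that $Pq(t)$ converges. Suppose that $r$ is loose and $\lambda_{r,n}>0$. By (ii), (14) and $\Delta_n\to0$, for all large $t$,

$$a_r^TP(q_n+q_n^+-2\bar q)=2a_r^T(q_n-\bar q)+o(1)\le-\delta .$$

Since $P\Delta_n=\sum_{r\text{ loose}}\lambda_{r,n}Pa_r$, it follows that

$$\|P(q_n^+-\bar q)\|^2-\|P(q_n-\bar q)\|^2=(P\Delta_n)^T(q_n+q_n^+-2\bar q)\le-\delta\sum_{r\text{ loose}}\lambda_{r,n}\le-\delta'\|P\Delta_n\|,$$

where $\delta'=\delta/\max_r\|a_r\|$. Summing over $k$ gives, for all large $t$,

$$\delta'\|P(q(t+1)-q(t))\|\le\|P(q(t)-\bar q)\|^2-\|P(q(t+1)-\bar q)\|^2 .$$

The right side telescopes in $t$, so $Pq(t)$ converges. By (14), so does $q(t)$. ■

## References

[1] X. Lin and N. B. Shroff, "Utility Maximization for Communication Networks with Multi-path Routing," *IEEE Transactions on Automatic Control*, vol. 51, no. 5, 2006.

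[2] Y. Sun, Z. Mao, X. Zhong, Y. Xiao, S. Zhou, and N. B. Shroff, "Optimal Distributed Resource Allocation for Decode-and-Forward Relay Networks," arXiv:1201.0320, 2012.

[3] X. Zhang, Y. Sun, X. Chen, S. Zhou, J. Wang, and N. B. Shroff, "Distributed Power Allocation for Coordinated Multipoint Transmissions in Distributed Antenna Systems," arXiv:1303.0415, 2013.

[4] P. Chen, J. Huang, and X. Zhang, "A Primal-Dual Fixed-Point Algorithm for Minimization of the Sum of Three Convex Separable Functions," arXiv:1512.09235, 2015.

[5] J. Chen and I. Loris, "On Starting and Stopping Criteria for Nested Primal-Dual Iterations," arXiv:1806.07677, 2018.

[6] A. Beck and M. Teboulle, "A Fast Iterative Shrinkage-Thresholding Algorithm for Linear Inverse Problems," *SIAM Journal on Imaging Sciences*, vol. 2, no. 1, pp. 183–202, 2009.

[7] A. Beck and M. Teboulle, "A Fast Dual Proximal Gradient Algorithm for Convex Minimization and Applications," *Operations Research Letters*, vol. 42, no. 1, pp. 1–6, 2014.

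[8] R. T. Rockafellar, "The Elementary Vectors of a Subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*, University of North Carolina Press, 1969, pp. 104–127.

[9] K. Murota, *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

[10] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[11] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.
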